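# Minimization of the limiting variance of Markov decision processes with finite memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how small a controller with $M$ memory states can make the limiting variance of the cumulative reward in a finite Markov decision process (MDP) whose stationary policies are all irreducible. For integer rewards and regardless of the mean, the minimum is eventually zero, is $e^{-\Theta(M)}$, or is a positive constant, and we identify each case. If the rewards also depend only on the state and the transitions satisfy a support condition, we obtain the exact exponential rate. It is a maximum over rational means of a quantity from risk-sensitive control. For integer rewards and a prescribed mean inside the achievable range, we find the memory needed for a given variance up to constant factors. It is governed by the rational approximations of that mean. Finally, for almost every MDP with real rewards, $S\ge2$ states and at least two actions, the minimum is $\exp(-\Theta(M^{1/(S-1)}))$ when the rewards depend only on the state, and $M^{-\Theta(1)}$ when they also depend on the action.

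**Keywords:** Markov decision process; Variance criterion; Finite-memory controller; Risk-sensitive control; Diophantine approximation

## 1. Introduction

Markov decision processes (MDPs) are usually optimized for their mean reward (Puterman, 1994). In production or energy delivery, the predictability of the output matters as well. Xia (2016) posed the problem of minimizing the variance *regardless of the mean* and distinguished two criteria. The steady state variance $\eta_{\sigma s}$ measures the fluctuation of a single reward. The limiting variance $\eta_{\sigma l}$ measures the fluctuation of the cumulative reward. That paper showed that they differ by a sum of covariances, and then developed a policy iteration for $\eta_{\sigma s}$.

The steady state criterion is well studied (Filar, Kallenberg, & Lee, 1989; Sobel, 1994), and a global algorithm is available (Xia & Ma, 2023). It depends only on state-action frequencies, so memory does not help in an irreducible model. For the related criteria of Brázdil, Chatterjee, Forejt, and Kučera (2017), two or three memory states suffice. The theory of $\eta_{\sigma l}$, in contrast, mainly treats policies whose mean is already optimal, where the problem reduces to a standard MDP (Mandl, 1971; Hernández-Lerma, Vega-Amaya, & Carrasco, 1999).

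Away from the optimal mean, a controller can compensate for past deviations, so that the covariances cancel the steady state variance. The value of feeding back the accumulated reward is known for finite horizons (Mannor & Tsitsiklis, 2013) and for shortest path problems (Piribauer, Sankur, & Baier, 2022). Over an infinite horizon, however, the accumulated reward does not fit in a finite memory. The question is therefore how much variance a given memory can remove.

In this paper, we answer this question for finite MDPs in which every stationary policy is irreducible. Let $V_M$ be the least limiting variance attainable with $M$ memory states, randomization allowed.

- For integer rewards, $V_M$ is eventually zero, is $e^{-\Theta(M)}$, or is a positive constant (Theorem 3).
- If the rewards also depend only on the state, the mean is controllable, and a support condition holds, then $V_M=e^{-\kappa^*M+o(M)}$ with an explicit $\kappa^*$ (Theorem 4). A truncated counter that switches between two risk-sensitive policies attains this rate. Every controller with exponentially small variance has its mean exponentially close to a rational number with bounded denominator.
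- For integer rewards and a prescribed interior mean $\eta$, variance $v$ requires $\Theta(Q)$ or $\Theta(Q\log(2+1/(vQ^2)))$ states (Theorem 2). Here $Q$ is the least positive integer such that $Q\eta$ is within $vQ^2$ of an integer. A mean payoff game decides which expression applies.
- For almost every MDP with real rewards, $S\ge2$ states and at least two actions, $\log(1/V_M)$ has order $M^{1/(S-1)}$ for state rewards and order $\log M$ for state-action rewards (Theorem 5).

The main difficulty is the lower bound, since a controller may randomize with arbitrarily small probabilities and need not resemble a counter. We show that its performance potential nevertheless acts as one. The fractional part of the potential must be nearly uniform. Unless the controller can win the game just mentioned, many of these fractional parts must also occur with many different integer parts.

Several earlier ideas are related. Saturating counters with exponentially small error go back to Hellman and Cover (1970) in hypothesis testing, and randomized counters appear in Leighton and Rivest (1986). A finite-state code has zero limiting variance when its running sum is bounded (Pierobon, 1984), and Mannor and Tsitsiklis (2013) decide zero variance by a game. For uncontrolled chains, the number of states limits the precision of a clock or a current (Aldous & Shepp, 1987; Pietzonka, Barato, & Seifert, 2016; Budroni, Vitagliano, & Woods, 2021; Olamaei et al., 2026). To the best of our knowledge, the laws above have not been obtained before.

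Section 2 formulates the problem. Section 3 proves the lower bounds, constructs the controllers, and derives the main results. Section 4 works out an example, and Section 5 concludes.

## 2. Problem formulation

Consider an MDP with state space $\mathcal S=\{1,\dots,S\}$, finite action space $\mathcal A$, transition probabilities $p^a(i,j)$, and rewards $r(i,a)$. At time $t$, the state is $X_t$, the action is $a_t$, and the reward is $r_t$. Put $C_T=\sum_{t<T}r_t$. Let $p_0$ be the least positive transition probability and $R=\max r-\min r$. A *policy* is a map $\mathcal L:\mathcal S\to\mathcal A$. The following assumption holds throughout.

**Assumption 1.** The Markov chain of every policy is irreducible.

Let $\eta_{\min}$ and $\eta_{\max}$ be the least and greatest long-run means of a policy. Every nonempty proper subset of $\mathcal S$ has an outside state from which every action can enter it, since otherwise some policy would keep its complement closed. Hence, however actions are selected, any given state is visited within the next $S$ steps with probability at least $p_0^S$.

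An *$M$-state controller* has a memory $Y_t$ with at most $M$ values. It draws $a_t$ from a distribution depending on $Z_t=(X_t,Y_t)$, and draws $Y_{t+1}$ from a distribution depending on $(Z_t,a_t,X_{t+1})$. Both rules are time invariant. We evaluate the controller in steady state on a chosen recurrent class of $Z_t$, and define

$$\eta=\lim_{T\to\infty}\frac{\mathbb E C_T}{T},\qquad \eta_{\sigma l}=\lim_{T\to\infty}\frac{\mathrm{Var}(C_T)}{T}.$$

Other initial conditions give no advantage. If the limiting variance is finite, all reachable recurrent classes have the same mean, and the limiting variance is an average over them. We study

$$V_M=\inf\{\eta_{\sigma l}:\ M\text{-state controllers}\},$$

$$M^*(\eta,v)=\min\{M:\ \text{some }M\text{-state controller has mean }\eta\text{ and }\eta_{\sigma l}\le v\}.$$

Rational rewards reduce to integer rewards by scaling.

We also need the game in which an adversary chooses each next state among those of positive probability. Let $\gamma_+$ be the largest lower bound, and $\gamma_-$ the smallest upper bound, that the controller can guarantee for the average reward. These values do not depend on the initial state, because the adversary can force a visit to any state. Both players have optimal positional strategies (Ehrenfeucht & Mycielski, 1979). Thus, for integer rewards, $\gamma_\pm$ have denominators at most $S$. Decomposing paths into cycles gives two facts.

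- **(G1)** One policy ensures $C_t\ge\gamma_+t-SR$ on every path, and one ensures $C_t\le\gamma_-t+SR$.
- **(G2)** One positional rule of the adversary ensures $C_t\le\gamma_+t+SR$ whatever the actions, and one ensures $C_t\ge\gamma_-t-SR$.

We call $I_0=[\gamma_-,\gamma_+]$ the *safe interval*. It is empty if $\gamma_->\gamma_+$. Put $\Delta(\eta)=\max\{\gamma_--\eta,\ \eta-\gamma_+\}$, which is positive exactly outside $I_0$.

Let $\|x\|$ be the distance from $x$ to $\mathbb Z$. For $0<v\le1$, define

$$Q=Q(\eta,v)=\min\{q\in\mathbb N,\ q\ge1:\ \|q\eta\|\le vq^2\}.\tag{1}$$

The letters $c$ and $K$ denote positive constants that may change from line to line. They depend only on the MDP and on parameters declared fixed, never on $M$, $v$, or the controller. We write $\asymp$ for equality up to such factors.

## 3. Analysis and optimization

We first prove a lower bound for every controller, and then construct controllers that match it. The minimization regardless of the mean builds on these two results.

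### 3.1. The potential and its fractional part

We start with the standard martingale decomposition.

**Lemma 1.** *For every controller there is a function $h$ on its recurrent class such that, with $H_t=h(Z_t)$,*

$$C_t-t\eta=H_t-H_0+W_t,\tag{2}$$

*where $W_t$ is a martingale, $W_0=0$, and $\mathbb EW_t^2=t\eta_{\sigma l}$ in steady state.*

**Proof.** Let $g$ solve the Poisson equation $g(z)=\mathbb E[r_0-\eta+g(Z_1)\mid Z_0=z]$, and put $h=-g$. Then (2) defines a martingale with stationary increments. Since $H_t-H_0$ is bounded, their variance is $\eta_{\sigma l}$. □

For integer rewards, (2) says that $H_t$ modulo 1 rotates by $-\eta$ at each step, up to martingale noise. Small noise forces it to spread over the circle.

**Lemma 2.** *Suppose the rewards are integers and $\eta_{\sigma l}\le v$. For every function $f$ with period 1 and Lipschitz constant $\beta$,*

$$\Big|\mathbb Ef(H_0)-\int_0^1f\Big|\le\frac{2\beta}{Q}.$$

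**Proof.** The case $Q=1$ is trivial. Otherwise, Dirichlet's theorem gives an integer $1\le b\le Q/2$ and a number $s\equiv b\eta\pmod 1$ with $|s|\le2/Q$. Choose a multiple $q$ of $b$ in $[Q/2,Q)$. By the minimality of $Q$, we have $vq^2<\|q\eta\|\le(q/b)|s|$. Hence $|s|>bvQ/2$.

Let $F$ be periodic with $F'=f-\int_0^1f$. By (2), $H_b\equiv H_0-s-W_b\pmod1$. We have $\mathbb EF(H_b)=\mathbb EF(H_0)$ and $\mathbb E[W_b\mid Z_0]=0$. Taylor's formula therefore gives

$$|s|\,|\mathbb EF'(H_0)|\le\tfrac\beta2\,\mathbb E(s+W_b)^2\le\tfrac\beta2(s^2+bv).$$

Divide by $|s|$ and use the two bounds on $|s|$. □

### 3.2. Lower bound on the memory

The next lemma says that a process which can always be pushed upward needs many values in order to stay low. Its proof is in the Appendix.

**Lemma 3.** *Fix $B,\rho,\mu>0$. Let $U_0=0,U_1,\dots,U_T$ be adapted to a filtration $(\mathcal F_k)$ on a finite probability space, with*

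$$|U_{k+1}-U_k|\le B,\qquad \mathbb P(U_{k+1}-U_k\ge1\mid\mathcal F_k)\ge\rho.$$

*Let $G\in\mathcal F_T$ have probability at least $\mu$, and suppose $U_T\le T/2$ on $G$. If $T\ge T_0$, then for at least $cT$ indices $1\le k\le T$, the variable $U_k$ takes at least $c\log T$ values with positive probability on $G$. Here $c>0$ and $T_0\ge2$ depend only on $B,\rho,\mu$.*

**Theorem 1.** *Suppose the rewards are integers and $0<v\le1$. Every $M$-state controller with mean $\eta$ and $\eta_{\sigma l}\le v$ satisfies $SM\ge Q/8$. If also $\Delta(\eta)\ge\delta$ for a fixed $\delta>0$, then*

$$M\ge c\,Q\log\Big(2+\frac1{vQ^2}\Big).\tag{3}$$

**Proof.** Let $f(x)$ be the distance modulo 1 from $x$ to the values of $h$, of which there are at most $SM$. Then $\mathbb Ef(H_0)=0$ and $\int_0^1f\ge1/(4SM)$. Lemma 2 gives the first claim.

For (3), we may assume $\eta\le\gamma_--\delta$, after negating the rewards if necessary. Put $L=\lceil(SR+1)/\delta\rceil$ and $U_k=C_{kL}-kL\eta$. The increments of $U_k$ are bounded by $B=LR$. By (G2), each is at least 1 with conditional probability at least $\rho=p_0^L$. Set

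$$\mu=\frac1{4(2B+1)},\qquad T=\Big\lfloor\frac{2\mu}{LvQ^2}\Big\rfloor.$$

If $T<T_0$, the logarithm in (3) is bounded and the first claim suffices. Assume $T\ge T_0$.

Since $\mathbb EU_T=0$ and $U_T\ge-BT$, we have $\mathbb P(U_T\le T/2)\ge4\mu$. Doob's inequality gives $\mathbb P(\max_{t\le TL}|W_t|>1/Q)\le TLvQ^2\le2\mu$. Thus the event

$$G=\Big\{U_T\le T/2,\ \max_{t\le TL}|W_t|\le1/Q\Big\}$$

has probability at least $2\mu$. Consequently, the states $z$ with $\mathbb P(G\mid Z_0=z)\ge\mu$ have total stationary probability at least $\mu$.

Apply Lemma 3 from each such $z$. On $G$ we have $|H_{kL}-h(z)-U_k|\le1/Q$, and $U_k\in\mathbb Z-kL\eta$. In particular, one value of $H_{kL}$ accounts for at most three values of $U_k$.

Call $\varphi\in\mathbb R/\mathbb Z$ *rich* if at least $c_1\log T$ states $z'$ satisfy $\|h(z')-\varphi\|\le1/Q$. For a suitable $c_1>0$, we have shown that $h(z)-kL\eta$ is rich for at least $cT$ indices $k$. Averaging over $z$ and $k$, we find one $k$ such that

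$$\mathbb P(H_0-kL\eta\text{ is rich})\ge c_2>0.$$

Let $K_1=4/c_2$, and let $d(\varphi)$ be the distance to the rich set. Apply Lemma 2 to

$$f(x)=\max\{0,\ 1-Q\,d(x-kL\eta)/K_1\}.$$

It gives $\int_0^1f\ge c_2/2$. So the set $\{d\le K_1/Q\}$ has measure at least $c_2/2$. Each point of this set is within $(K_1+1)/Q$ of $h(z')$ for at least $c_1\log T$ states $z'$. Integrating this count over the circle yields

$$\frac{2(K_1+1)}{Q}\,SM\ge\frac{c_1c_2}{2}\log T,$$

which implies (3). □

### 3.3. The counter controller

For a policy $\mathcal L$, let $\Lambda^{\mathcal L}(\theta)$ be the logarithm of the Perron root of the matrix

$$\big[e^{\theta r(i,\mathcal L(i))}\,p^{\mathcal L(i)}(i,j)\big]_{i,j}.$$

This function is convex and analytic. It vanishes at 0, where its derivative is the mean of $\mathcal L$.

**Algorithm 1** (*Counter controller*).

- *Initialization.* Choose a target $\lambda\in[\min r,\max r]$, two policies $\mathcal L_\pm$, and a locally finite grid $\mathcal H$ with $\mathbb Z\subseteq\mathcal H\subset\mathbb R$. Set $Y_0=0$.
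- *Action.* Use $\mathcal L_+$ if $Y_t>0$, and $\mathcal L_-$ otherwise.
- *Update.* Obtain $Y_{t+1}$ by independent unbiased rounding of $Y_t+r_t-\lambda$ to one of its two neighbors in $\mathcal H$.

The rounding errors are martingale differences bounded by 1. The conditional variance of an error is the product of the distances to the two neighbors. The next lemma is a drift argument in the manner of Hajek (1982).

**Lemma 4.** *Fix $\theta,\zeta>0$. Suppose the conditional rounding variances are at most $\bar d$, and*

$$\Lambda^{\mathcal L_+}(\theta)-\theta\lambda+\bar d\,\theta^2e^\theta\le-\zeta.$$

*Then $\sup_t\mathbb Ee^{\theta Y_t}\le K$, uniformly in $\lambda$ and $\mathcal H$. Likewise, $\Lambda^{\mathcal L_-}(-\theta)+\theta\lambda+\bar d\,\theta^2e^\theta\le-\zeta$ implies $\sup_t\mathbb Ee^{-\theta Y_t}\le K$.*

**Proof.** Let $\phi>0$ be the right Perron vector for $\mathcal L_+$ at $\theta$, and put $\Phi_t=e^{\theta Y_t}\phi(X_t)$. Rounding multiplies the conditional expectation of $\Phi_{t+1}$ by at most $1+\bar d\theta^2e^\theta$. That expectation is therefore at most $e^{-\zeta}\Phi_t$ when $Y_t>0$. It is at most $e^{\theta(R+1)}\max\phi$ otherwise. Hence $\mathbb E\Phi_{t+1}\le e^{-\zeta}\mathbb E\Phi_t+K$. The second claim is symmetric. □

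We now make the memory finite. The construction is stated generally because Section 3.6 also applies it to a vector counter.

Consider a controller with countable memory, started at $(1,y_0)$, and a finite set $\mathcal Y_0\ni y_0$ of memory values. Its *truncation* has one additional waiting state. It enters this state when the memory would leave $\mathcal Y_0$, and also, independently, with probability $\epsilon$ at each step. It then uses a fixed action until the system next enters state 1, and restarts from $y_0$. The resulting chain has a single recurrent class.

**Lemma 5.** *Let $\lambda\in[\min r,\max r]$, $B\ge1$, and $0<\epsilon\le1/4$. Let $u$ be a function of the memory with $u(y_0)=0$ and $|u|\le B$ on $\mathcal Y_0$. Suppose that, before truncation:*

- *$D_t=C_t-t\lambda-u(Y_t)$ is a martingale whose increments are bounded by 1 and have second moments at most $d$;*
- *$\mathbb P(Y_t\notin\mathcal Y_0)\le\epsilon$ for all $t$.*

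*Then the truncation satisfies*

$$|\eta-\lambda|\le KB\epsilon,\qquad\eta_{\sigma l}\le K(d+B^2\epsilon).$$

**Proof.** The cycles between restarts are independent and identically distributed. Write the cycle length as $\tau=\tau_1+\tau_2$, the active time plus the waiting time. We have

$$\mathbb P(\tau_1>t)\le(1-\epsilon)^t,\qquad\mathbb P(\tau_1\le t)\le2\epsilon t,\qquad\mathbb E\tau_2^2\le K.$$

Hence $\mathbb E\tau\ge1/(8\epsilon)$ and $\mathbb E\tau^2\le K/\epsilon^2$.

The cycle surplus $\Sigma=C_\tau-\tau\lambda$ differs from $D_{\tau_1}$ by at most $B+R+1+R\tau_2$. Optional stopping gives $\mathbb ED_{\tau_1}=0$. Since the coin flips are independent of the untruncated process, $\mathbb ED_{\tau_1}^2\le\sum_t(1-\epsilon)^td=d/\epsilon$. Both claims now follow from the regenerative formulas

$$\eta-\lambda=\frac{\mathbb E\Sigma}{\mathbb E\tau},\qquad\eta_{\sigma l}=\frac{\mathbb E(\Sigma-(\eta-\lambda)\tau)^2}{\mathbb E\tau}.\qquad\square$$

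For Algorithm 1, we apply this lemma with $u(y)=y$.

### 3.4. Variance minimization at a prescribed mean

**Theorem 2.** *Suppose the rewards are integers. The following estimates hold uniformly for $0<v\le1$, with $Q$ given by (1).*

*(a) Uniformly for $\eta\in I_0$, we have $M^*(\eta,v)\asymp Q$.*

*(b) Uniformly for $\eta$ in any fixed compact subset of $(\eta_{\min},\eta_{\max})\setminus I_0$,*

$$M^*(\eta,v)\asymp Q\log\Big(2+\frac1{vQ^2}\Big).$$

**Proof.** Theorem 1 gives both lower bounds. For the upper bounds, note that $\eta$ is within $vQ$ of $Q^{-1}\mathbb Z$.

(a) Put $q=S!\,Q$, so that $\gamma_\pm\in q^{-1}\mathbb Z$. Let $\lambda_t$ be independent unbiased roundings of $\eta$ to $q^{-1}\mathbb Z$. They lie in $I_0$ and have variance at most $vQ/q\le v$.

Set $Y_0=0$ and $Y_{t+1}=Y_t+r_t-\lambda_t$. Use the first policy of (G1) when $Y_t\le0$, and the second otherwise. Each stay on one side of zero begins within distance $R$ of zero, so (G1) gives $|Y_t|\le(S+1)R$ on every path. Thus $O(Q)$ memory values suffice. Since $C_t=\sum_{s<t}\lambda_s+Y_t$, every reachable recurrent class has mean $\eta$ and limiting variance $\mathrm{Var}(\lambda_0)$.

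(b) It suffices to treat small $v$. Use Algorithm 1 with $|\lambda-\eta|\le v^2$, where $\mathcal L_+$ has mean $\eta_{\min}$ and $\mathcal L_-$ has mean $\eta_{\max}$. Lemma 4 with $\bar d=1$ gives a fixed small $\theta>0$ such that

$$\sup_t\mathbb Ee^{\theta|Y_t|}\le K\tag{4}$$

for every grid. Let $m$ be a large integer constant, chosen below, and put

$$q=mQ,\qquad\ell=\Big\lceil\frac1\theta\log\Big(2+\frac1{vQ^2}\Big)\Big\rceil,\qquad q_j=\lceil qe^{-\theta j/2}\rceil.$$

The grid is $q^{-1}\mathbb Z$ on $[-\ell,\ell]$, and $q_j^{-1}\mathbb Z$ on $\ell+j\le|y|\le\ell+j+1$ for $j\ge0$.

If $|Y_t|\le\ell-R$, the point to be rounded is within $vQ+v^2$ of the fine grid. The rounding variance is then at most $v/m+v^2$. Otherwise it is at most the squared mesh, which is bounded by $q^{-2}e^{\theta(|Y_t|+R-\ell)}$. By (4), the second moments are at most

$$d=\frac vm+v^2+\frac{Ke^{-\theta\ell}}{q^2}\le\frac{Kv}{m}+v^2,$$

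where $K$ does not depend on $m$.

Truncate to $\mathcal H\cap[-B,B]$, with $\epsilon=v^3$ and $B=\lceil\theta^{-1}\log(K/\epsilon)\rceil$. For small $v$, Lemma 5 gives a mean within $v^2$ of $\lambda$ and a limiting variance at most $K(v/m+v^2)$. We fix $m$ so that this is at most $v$ for all small $v$.

The truncated chain has a single recurrent class, and its transition probabilities are continuous in $\lambda$. Its mean is therefore continuous in $\lambda$, and equals $\eta$ for some $\lambda\in[\eta-v^2,\eta+v^2]$.

The number of memory values is $O(q\ell+q+B)$. This is $O(Q\ell)$, because $\log(1/v)=\log(1/(vQ^2))+2\log Q$. □

**Corollary 1.** *For integer rewards and a fixed $\eta\in(\eta_{\min},\eta_{\max})\setminus I_0$, as $v\to0$,*

$$M^*(\eta,v)\asymp\begin{cases}\log(1/v),&\eta\text{ rational},\\ v^{-1/3}\log(1/v),&\eta\text{ badly approximable}.\end{cases}$$

**Proof.** For rational $\eta$, the number $Q$ is bounded. Badly approximable means that $\|q\eta\|\ge c/q$ for all $q\ge1$, which gives $Q\ge cv^{-1/3}$. The continued fraction denominators of such an $\eta$ have bounded successive ratios and satisfy $\|q\eta\|<1/q$. Hence $Q\le Kv^{-1/3}$. □

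### 3.5. Variance minimization regardless of the mean

**Theorem 3.** *For integer rewards, exactly one of the following cases holds.*

*(a) $I_0\ne\emptyset$, and $V_M=0$ for all large $M$.*

*(b) $I_0=\emptyset$, $\eta_{\min}<\eta_{\max}$, and $\log(1/V_M)\asymp M$ as $M\to\infty$.*

*(c) $I_0=\emptyset$, $\eta_{\min}=\eta_{\max}$, and $V_M=V_1>0$ for all $M$.*

**Proof.** If $I_0\neq\emptyset$, use the controller of Theorem 2(a) with $\eta=\gamma_+$ and $q=S!$. No rounding occurs, so its limiting variance is zero.

If $I_0=\emptyset$, then $\Delta(\eta)\ge(\gamma_--\gamma_+)/2$ for every $\eta$. The right side of (3) is at least $c\log(1/v)$, so $V_M\ge e^{-KM}$. In case (b), Corollary 1 at a rational interior mean gives the matching upper bound.

Case (c) follows Mandl (1971). Let $g$ be the potential of one policy. Changing its action at state $i$ to $a$ changes the mean by a positive multiple of

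$$r(i,a)-\eta+\sum_jp^a(i,j)g(j)-g(i)$$

(Cao, 2007). This expression therefore vanishes for all $(i,a)$, and $g(X_t)$ is a potential for every controller. By Lemma 1, $\eta_{\sigma l}$ is the long-run average of the cost $\mathrm{Var}_{j\sim p^a(i,\cdot)}\,g(j)$. A policy minimizes this average. □

We next find the exact rate in case (b), under an additional assumption.

**Assumption 2.** The rewards $r(i)$ depend only on the state and are integers whose differences have greatest common divisor 1. The transitions that have positive probability under every action include all self-loops and form a strongly connected graph. Also, $\eta_{\min}<\eta_{\max}$.

The divisor condition is only a normalization. The three-state example of Xia (2016) satisfies Assumption 2.

Under this assumption, $\gamma_+=\min r<\eta_{\min}$ and $\gamma_-=\max r>\eta_{\max}$. The self-loops give $\Lambda^{\mathcal L}(\theta)\ge\theta r(i)+\log p_0$ for every $i$. Hence $\Lambda^{\mathcal L}$ is not linear and, being analytic, is strictly convex. For $\lambda\in[\eta_{\min},\eta_{\max}]$, define

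$$\theta_\pm(\lambda)=\max\Big\{\theta\ge0:\ \min_{\mathcal L}\Lambda^{\mathcal L}(\pm\theta)\le\pm\theta\lambda\Big\}.$$

These numbers are uniformly bounded. Moreover, $\theta_+$ vanishes only at $\eta_{\min}$, and $\theta_-$ only at $\eta_{\max}$. For rational $\lambda$ with reduced denominator $q$, put

$$\kappa(\lambda)=\frac1q\cdot\frac{\theta_+(\lambda)\,\theta_-(\lambda)}{\theta_+(\lambda)+\theta_-(\lambda)},\qquad\kappa^*=\max_{\lambda\in\mathbb Q\cap[\eta_{\min},\eta_{\max}]}\kappa(\lambda).\tag{5}$$

The maximum is positive, and it is attained because $\kappa(\lambda)\le K/q$.

**Lemma 6.** *Under Assumption 2, fix a rational $\lambda\in[\eta_{\min},\eta_{\max}]$ with reduced denominator $q$, and fix $\theta>\theta_+(\lambda)$. For every controller, every initial state, and every $x\ge0$ in $q^{-1}\mathbb Z$,*

$$\mathbb P\big(X_t=1\text{ and }C_t-t\lambda=x\text{ for some }t\le K(1+|x|)\big)\ge ce^{-\theta|x|}.$$

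*The same holds for $x\le0$ if $\theta>\theta_-(\lambda)$.*

**Proof.** By symmetry, assume $x\ge0$. Let $\mathcal L$ minimize $\Lambda^{\mathcal L}(\theta)$, with value $\Lambda$ and right Perron vector $\phi$. Then

$$e^{\theta r(i)}\sum_jp^a(i,j)\phi(j)\ge e^\Lambda\phi(i)\quad\text{for all }i,a.$$

Indeed, if this failed at $(i,a)$, switching to $a$ at $i$ would strictly decrease the Perron root, by irreducibility.

Put $U_t=C_t-t\lambda$ and $\zeta=\Lambda-\theta\lambda>0$. Under every controller, $e^{\theta U_t-\zeta t}\phi(X_t)$ is a submartingale. Let $\tau$ be the first time at which $U_t\ge x$. Stopping at $\min\{\tau,T\}$ gives

$$\min\phi\le\max\phi\,\big(e^{\theta(x+R)}\,\mathbb P(\tau\le T)+e^{\theta x-\zeta T}\big).$$

For a suitable $T\le K(1+x)$, we obtain $\mathbb P(\tau\le T)\ge ce^{-\theta x}$.

It remains to correct the overshoot $U_\tau-x\in[0,R]$. The integers $q(r(i)-\lambda)$ take both signs. A common divisor of them divides $q$, by Assumption 2, and hence divides $q\lambda$, so it equals 1. Every integer is therefore a nonnegative integer combination of them.

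From $X_\tau$, take a walk that visits all states, ends at 1, and uses only transitions possible under every action. Insert self-loops so that $U$ ends at exactly $x$. There are finitely many possible pairs of initial state and overshoot. These walks thus have bounded length, and their probabilities are bounded below under every controller. □

**Theorem 4.** *Under Assumption 2,*

$$\lim_{M\to\infty}\frac1M\log\frac1{V_M}=\kappa^*.$$

*Moreover, fix $\kappa_0>0$. For all large $M$, every $M$-state controller with $\eta_{\sigma l}\le e^{-\kappa_0M}$ has its mean within $Ke^{-\kappa_0M}$ of a rational $\lambda\in[\eta_{\min},\eta_{\max}]$ with $\kappa(\lambda)\ge\kappa_0$.*

**Proof.** First, we construct the controller. Let $\lambda$ attain (5), with denominator $q$. Fix $0<\theta<\theta_+(\lambda)$ and $0<\theta'<\theta_-(\lambda)$. By strict convexity, there are policies with

$$\Lambda^{\mathcal L_+}(\theta)<\theta\lambda,\qquad\Lambda^{\mathcal L_-}(-\theta')<-\theta'\lambda.$$

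Run Algorithm 1 on $q^{-1}\mathbb Z$, where no rounding occurs. By Lemma 4, we may truncate to $[-\log(K/\epsilon)/\theta',\ \log(K/\epsilon)/\theta]$. This uses

$$q(1/\theta+1/\theta')\log(1/\epsilon)+O(1)$$

states. Lemma 5 gives $\eta_{\sigma l}=O(\epsilon\log^2(1/\epsilon))$. Letting $\epsilon\to0$, and then $\theta\uparrow\theta_+$ and $\theta'\uparrow\theta_-$, shows that the lower limit is at least $\kappa^*$.

Second, we prove the last assertion, which also shows that the upper limit is at most $\kappa^*$. Put $v=e^{-\kappa_0M}$. Theorem 1 gives $Q\le8SM$, and then

$$M\ge cQ\big(\kappa_0M-2\log(8SM)\big).$$

So $Q$ is bounded. By (1), the mean is within $Kv$ of one of finitely many rationals. Suppose that one of them, $\lambda$ with reduced denominator $q$, occurs for arbitrarily large $M$. Then $\lambda\in[\eta_{\min},\eta_{\max}]$, and it suffices to show that $\kappa(\lambda)\ge\kappa_0$.

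Fix $0<\kappa_1<\kappa_0$, $\theta>\theta_+(\lambda)$, and $\theta'>\theta_-(\lambda)$. Start the controller at a state $z_0$ with stationary probability at least $1/(SM)$. For $T=O(M)$, Doob's inequality gives

$$\mathbb P_{z_0}\Big(\max_{t\le T}|W_t|>\frac1{5q}\Big)\le25q^2SM\,Tv=o(e^{-\kappa_1M}).$$

For every $x\in q^{-1}\mathbb Z\cap[-\kappa_1M/\theta',\ \kappa_1M/\theta]$, the event of Lemma 6 involves times $O(M)$ and has probability at least $ce^{-\kappa_1M}$. It therefore occurs on some path with $\max_{t\le T}|W_t|\le1/(5q)$. By (2), some memory value $y$ satisfies

$$|h(1,y)-h(z_0)-x|\le\frac1{5q}+KTv<\frac1{2q}.$$

Different values of $x$ require different values of $y$. Hence $M\ge q\kappa_1M(1/\theta+1/\theta')-1$. Let $M\to\infty$, and then let $\kappa_1\uparrow\kappa_0$, $\theta\downarrow\theta_+$, and $\theta'\downarrow\theta_-$. We obtain $\kappa(\lambda)\ge\kappa_0$. □

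**Remark 1.** The minimization that defines $\theta_\pm$ is a risk-sensitive MDP, which can be solved by the policy iteration of Howard and Matheson (1972). Only finitely many denominators need to be examined in (5). Thus an asymptotically optimal controller is obtained from policy iterations and one-dimensional searches.

### 3.6. Real rewards

For typical real rewards, the accumulated reward no longer lies on a lattice, and the rate changes.

**Theorem 5.** *Let $S\ge2$ and $|\mathcal A|\ge2$. For Lebesgue almost every transition law, the following hold as $M\to\infty$.*

*(a) For almost every state reward $r\in\mathbb R^S$, we have $\log(1/V_M)\asymp M^{1/(S-1)}$.*

*(b) For almost every state-action reward $r\in\mathbb R^{S|\mathcal A|}$, we have $\log(1/V_M)\asymp\log M$.*

**Proof.** We may assume that all transition probabilities are positive. Let $n$ be the dimension of $r$. Let $N_T\in\mathbb Z^n$ count the visits before time $T$, to states in (a) and to state-action pairs in (b). Then $C_T=\langle N_T,r\rangle$.

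*Lower bounds on $V_M$.* By the Borel–Cantelli lemma, almost every $r$ satisfies $|\langle k,r\rangle|\ge c|k|^{-n}$ for all nonzero $k\in\mathbb Z^n$. Different values of $N_T$ therefore give values of $C_T$ at least $c_0T^{-n}$ apart, for some $c_0>0$.

Start at a state $z_0$ with stationary probability at least $1/(SM)$, and let $G=\{|W_T|<c_0T^{-n}/2\}$. By (2), $Z_T$ determines $N_T$ on $G$. So $(N_T,X_T)$ takes at most $SM$ values on $G$. Chebyshev's inequality gives

$$\mathbb P_{z_0}(G^c)\le KMT^{2n+1}\eta_{\sigma l}.\tag{6}$$

In case (a), $N_T$ has $\binom{T+S-2}{S-1}$ possible values, each with probability at least $p_0^T$. Their number exceeds $SM$ for some $T=O(M^{1/(S-1)})$. Then $\mathbb P_{z_0}(G^c)\ge p_0^T$, and (6) gives $\eta_{\sigma l}\ge\exp(-KM^{1/(S-1)})$.

In case (b), consider

$$J_T=\sum_{t<T}\big(\mathbf 1\{X_{t+1}=1\}-p^{a_t}(X_t,1)\big).$$

Given $z_0$, this is a function of $(N_T,X_T)$. It is also a martingale with increments bounded by 1 and conditional variances at least $p_0(1-p_0)$. Gurel-Gurevich, Peres, and Zeitouni (2014) proved that every such martingale satisfies $\sup_x\mathbb P(J_T=x)\le KT^{-\alpha}$, where $K$ and $\alpha>0$ depend only on the lower bound for the variances. Hence $\mathbb P_{z_0}(G)\le KMT^{-\alpha}\le1/2$ for some $T=O(M^{1/\alpha})$. Now (6) gives $\eta_{\sigma l}\ge cM^{-K}$.

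*Upper bound in (a).* Consider the $S$ policies that use a first action at exactly one state and a second action elsewhere. The determinant of their stationary distributions is a rational function of the transition law. It is nonzero when the first action stays put with probability near 1 and the second moves uniformly. So it is nonzero almost everywhere.

We can thus choose a rational probability vector $\nu$ in the relative interior of the convex hull of these distributions. For every zero-sum vector $k$, one of the distributions $\pi$ satisfies $\langle k,\pi-\nu\rangle\le-c|k|$.

Store the counter $U_t=N_t-t\nu$, which lies in a lattice of rank $S-1$. At the start of each block of $L$ steps, select such a policy for $k=U_t$ and keep it during the block. The increment $\xi$ over a block has $|\xi|\le2L$ and conditional mean $L(\pi-\nu)+O(1)$. Moreover,

$$|k+\xi|\le|k|+\frac{\langle k,\xi\rangle}{|k|}+\frac{|\xi|^2}{2|k|}.$$

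For a large fixed $L$, the norm of the counter therefore has drift at most $-1$ per block whenever it exceeds $L^2$. The increments are bounded, so for small $\theta>0$ the quantity $e^{\theta|U_t|}$ contracts in expectation over such a block. As in Lemma 4, $\sup_t\mathbb Ee^{\theta|U_t|}\le K$.

The memory holds the counter, the position in the block, and the current policy. Truncating to $|U_t|\le K\log(1/\epsilon)$ leaves $O(\log^{S-1}(1/\epsilon))$ states. Apply Lemma 5 with $u=\langle U_t,r\rangle$, $\lambda=\langle\nu,r\rangle$, and $d=0$. It gives $\eta_{\sigma l}=O(\epsilon\log^2(1/\epsilon))$, as required.

*Upper bound in (b).* Almost every $r$ has $\eta_{\min}<\eta_{\max}$. Run Algorithm 1 with a fixed interior target, the two policies of extreme mean, and the grid $q^{-1}\mathbb Z$. Estimate (4) did not use integrality, so it still holds. Lemma 5 with $d=q^{-2}$ and $\epsilon=q^{-3}$ gives variance $O(q^{-2})$ with $O(q\log q)$ states. □

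## 4. Numerical example

Consider two states with rewards 0 and 1. In either state, one action moves to the rewarding state with probability $0.1$, and the other does so with probability $0.9$. Assumption 2 holds, with $\eta_{\min}=0.1$ and $\eta_{\max}=0.9$.

Every controller has steady state variance $\eta(1-\eta)\ge0.09$. The four policies have limiting variances $9/100$, $9/100$, $1/36$, and $9/4$.

For $\theta>0$, we have $\min_{\mathcal L}\Lambda^{\mathcal L}(\theta)=\log(0.9+0.1e^\theta)$. This gives $\theta_\pm(1/2)=4\log3$ and $\kappa(1/2)=\log3$. To exclude other means, assume by symmetry that $\lambda<1/2$. Then

$$\kappa(\lambda)\le\theta_+(\lambda)/q\le(4\log3)/q,$$

so denominators $q\ge4$ cannot do better. For $\lambda=1/3$, we find $e^{\theta_+/3}=(\sqrt{37}-1)/2<3$. Theorem 4 therefore gives

$$V_M=3^{-M+o(M)}.$$

Asymptotically, each additional memory state divides the variance by three. If the mean is instead prescribed to be $(\sqrt5-1)/2$, Corollary 1 shows that the least variance has order $(\log M/M)^3$.

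## 5. Discussion and conclusion

The two variance criteria distinguished by Xia (2016) behave very differently. Memory has no effect on the steady state variance. For integer rewards and a controllable mean, it reduces the limiting variance at least exponentially. When the safe interval is empty, $\log_2\log(1/v)+O(1)$ bits are necessary and sufficient for variance $v$. At a prescribed mean, or with real rewards, the required memory depends on arithmetic properties of the mean and the rewards.

Three questions remain open. We have not determined the exact exponential rate without Assumption 2, or the exact power of $M$ in Theorem 5(b). Also, the constants in Theorem 2(b) are not uniform as the mean approaches $\eta_{\min}$, $\eta_{\max}$, or the safe interval. A uniform law near $\eta_{\max}$ would connect these results to the classical minimization of variance among mean-optimal policies.

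## Appendix

**Proof of Lemma 3.** Let $\hat{\mathbb P}=\mathbb P(\cdot\mid G)$. Its relative entropy with respect to $\mathbb P$ is at most $\log(1/\mu)$. Define the events

$$E_k=\big\{\hat{\mathbb P}(U_{k+1}-U_k\ge1\mid\mathcal F_k)<\rho/2\big\}.$$

The chain rule for relative entropy and Pinsker's inequality give

$$\frac{\rho^2}{2}\sum_{k<T}\hat{\mathbb P}(E_k)\le\log\frac1\mu.$$

Thus all but $O(\sqrt T)$ indices satisfy $\hat{\mathbb P}(E_k)\le T^{-1/2}/2$. Call these indices *good*.

For $0<u\le1$, define the quantile

$$x_k(u)=\max\{x:\hat{\mathbb P}(U_k\ge x)\ge u\}.$$

It is a value taken by $U_k$ with positive probability on $G$, and it is nonincreasing in $u$. We have $x_0(u)=0$, $x_T(u)\le T/2$, and $|x_{k+1}(u)-x_k(u)|\le B$. It follows that at least $T/(2B+2)$ indices satisfy $x_{k+1}(u)<x_k(u)+1$.

If $k$ is good and $u\ge T^{-1/2}$, then

$$\hat{\mathbb P}\big(U_{k+1}\ge x_k(u)+1\big)\ge\frac\rho2\big(u-\hat{\mathbb P}(E_k)\big)\ge\frac{\rho u}4.$$

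Hence $x_{k+1}(\rho u/4)\ge x_k(u)+1$. For large $T$ and each $u\ge T^{-1/2}$, we conclude that

$$x_{k+1}(\rho u/4)>x_{k+1}(u)\tag{A.1}$$

for at least $T/(4B+4)$ indices $k$.

Use (A.1) with $u=(\rho/4)^j$ for $0\le j<J$, where $J=\lceil\log T/(2\log(4/\rho))\rceil$. Let $n_k\le J$ be the number of these levels for which (A.1) holds at index $k$. Then $\sum_kn_k\ge JT/(4B+4)$. So at least $T/(8B+8)$ indices have $n_k\ge J/(8B+8)$. At each of them, $U_{k+1}$ takes more than $n_k$ values on $G$. □
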